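# A SHORT PROOF OF LINEAR CONVERGENCE FOR QUASI-NEWTON ADMM IN DISTRIBUTED MULTI-AGENT OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the linear convergence theorem of Li, Voulgaris, and Freris for L-BFGS–ADMM, with their norm and their rate. We write one iteration as a symmetric linear system and bound it through its transpose. This yields a contraction from an arbitrary state, so the asynchronous result follows by averaging. The original statement needs one correction. Under random activation, the edge multipliers can drift along cycles of the graph, and the error must then be measured to the nearest optimal point. A three-agent example shows that this correction is necessary. Whenever there is no drift, we obtain the original inequality unchanged.

## 1. Introduction

In distributed composite optimization, $m$ agents on a connected graph solve

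$$\underset{\hat w\in\mathbb R^d}{\text{minimize}}\ \Big\{\sum_{i=1}^m f_i(\hat w)+g(\hat w)\Big\},\tag{1}$$

where only agent $i$ knows the smooth cost $f_i$, and $g$ is a convex regularizer. The L-BFGS–ADMM method of [1] replaces the primal minimization in the Alternating Direction Method of Multipliers (ADMM) by one quasi-Newton step. Theorem 1 of [1] gives it an explicit linear rate in expectation. The proof follows the pattern of [2]–[4]: after seven lemmas, it derives a descent inequality in five variables and bounds each error by the terms of that inequality. Related results for other local steps appear in [5], [6]. Short contraction proofs are known for ADMM with exact minimization [7], but they do not cover the quasi-Newton error.

**Contributions**: (i) We obtain the rate of [1] from one linear system and its transpose. The argument uses no descent inequality, no comparison of consecutive subgradients, and no invariant of the trajectory. (ii) The resulting contraction holds at every state. This is what the asynchronous case requires: the proof in [1] applies to arbitrary states an inequality derived only along synchronous runs. (iii) We show that the statement in [1] is false in general on graphs with cycles, and we repair it with no loss in the rate.

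Several ingredients are borrowed. The sum of the primal and dual errors is the usual Douglas–Rachford variable, as in [7]. Writing a gradient difference as a matrix times a displacement is classical; for matrix analyses of ADMM see [8], [9]. Weighting by inverse activation probabilities is taken from [10], and its use with the distance to the solution set from [11]. What we add is the transposed estimate in the proof of Lemma 2 and the example of Section 5.

## 2. Preliminaries

### 2.1. Problem formulation

We work under the hypotheses of [1].

*Assumption 1.* The graph is connected. Each $f_i$ is $m_f$-strongly convex with $M_f$-Lipschitz gradient, and $g$ is proper, closed, and convex.

Orient the $n$ edges and fix an agent $l$. For $w=(w_1,\dots,w_m)\in\mathbb R^{md}$ and an edge $k=(i,j)$, put

$$F(w)=\sum_i f_i(w_i),\qquad (E_sw)_k=w_i-w_j,\qquad (E_uw)_k=w_i+w_j,\qquad S^\top w=w_l.$$

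Then $E_s^\top E_s+E_u^\top E_u=2D$, where $D$ is the diagonal degree matrix. Its largest entry is $d_{\max}$.

Problem (1) amounts to minimizing $F(w)+g(\theta)$ subject to $w_i=z_k=w_j$ on each edge and $w_l=\theta$. The multipliers of these constraints are $(\alpha_k,-\alpha_k)$ and $\lambda$. A point $u=(w,z,\theta,\alpha,\lambda)$ is *optimal* if

$$\begin{gathered}E_sw=0,\qquad E_uw=2z,\qquad S^\top w=\theta,\\ \lambda\in\partial g(\theta),\qquad \nabla F(w)+E_s^\top\alpha+S\lambda=0.\end{gathered}\tag{2}$$

The unique minimizer $\hat w$ of (1) determines $w,z,\theta$ and $\lambda=-\sum_i\nabla f_i(\hat w)\in\partial g(\hat w)$. The blocks of $\nabla F(w)+S\lambda$ then sum to zero, so by connectivity $\alpha$ exists, and it is unique modulo $\ker E_s^\top$. We write $\mathcal U^\star$ for the set of optimal points. As in [1], $u^\star$ is the one with $\alpha^\star\in\operatorname{range}E_s$.

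Let $C=[E_s;S^\top]$. Denote by $\sigma$ the smallest positive eigenvalue of $CC^\top$, and by $\sigma_u$ the largest eigenvalue of $E_u^\top E_u$. These are $\sigma^+_{\min}$ and $\sigma^{L_u}_{\max}$ in [1]. Since $C$ is injective and maps $(a,\dots,a)$ to $(0,a)$,

$$\sigma\le1,\qquad \operatorname{range}C=\operatorname{range}E_s\times\mathbb R^d.\tag{3}$$

### 2.2. L-BFGS and secant matrices

An L-BFGS matrix with memory $c\geq1$ is built from $B=\gamma I$, $\gamma>0$, by applying

$$B\leftarrow B-\frac{Bss^\top B}{s^\top Bs}+\frac{qq^\top}{q^\top s}\tag{4}$$

for each of the (at most $c$) most recent pairs $(s,q)$, oldest first. Pairs with $s=0$ are skipped. When $q^\top s>0$, the update preserves positive definiteness and the new matrix maps $s$ to $q$ [12]. We also use the following standard fact, which needs no second derivatives.

*Lemma 1.* Let $f$ be $m_f$-strongly convex with $M_f$-Lipschitz gradient. For any $a,a'$ there is a symmetric $Q$ with $m_fI\preceq Q\preceq M_fI$ and $\nabla f(a)-\nabla f(a')=Q(a-a')$.

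*Proof*: See the Appendix.

## 3. The method

Fix $\mu_z,\mu_\theta,\epsilon>0$, and let $\widehat H$ be block diagonal with the agents' L-BFGS matrices as blocks. Written out, equations (6) and (5b)–(5e) of [1] define the *full step* $u\mapsto u^+$:

$$w^+=w-\widehat H^{-1}\big[\nabla F(w)+E_s^\top\alpha+S\lambda+\mu_z(Dw-E_u^\top z)+\mu_\theta S(S^\top w-\theta)\big],\tag{5a}$$

$$z^+=\tfrac12E_uw^+,\qquad \alpha^+=\alpha+\tfrac{\mu_z}2E_sw^+,\tag{5b}$$

$$\theta^+=\mathbf{prox}_{g/\mu_\theta}\big(S^\top w^++\lambda/\mu_\theta\big),\qquad \lambda^+=\lambda+\mu_\theta(S^\top w^+-\theta^+).\tag{5c}$$

The agents' new pairs are the blocks of

$$s=w^+-w,\qquad q=\nabla F(w^+)-\nabla F(w)+(\mu_zD+\mu_\theta SS^\top+\epsilon I)s.\tag{6}$$

Let $\widehat H^+$ be the matrix that results if every agent stores its new pair. Then $\widehat H^+s=q$. Put $\tau=\|\widehat H-\widehat H^+\|$, and write $\tau^t$ for its value at iteration $t$. In a synchronous run this is $\|\widehat H^t-\widehat H^{t+1}\|$, as in [1].

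The asynchronous iteration analyzed in [1] starts at $u^0=0$ and sets

$$u^{t+1}=u^t+\Omega^{t+1}\big((u^t)^+-u^t\big).\tag{7}$$

The random diagonal $0$–$1$ matrix $\Omega^{t+1}$ selects the variables of the active agents and edges, and only active agents store new pairs. Its conditional mean given the past is a fixed matrix $\mathbb E^t[\Omega^{t+1}]=\Omega$, with smallest diagonal entry $p_{\min}$. The synchronous method is the case $\Omega=I$.

*Remark*: The bracket in (5a) is the gradient of the augmented Lagrangian. In synchronous runs $z=\frac12E_uw$, which [1] uses to eliminate $z$. Partial activation destroys this identity, so we keep the defining formula.

## 4. Convergence analysis

Let $\mathcal H=\mathbf{Blkdiag}[\epsilon I,\,2\mu_zI,\,\mu_\theta I,\,\frac2{\mu_z}I,\,\frac1{\mu_\theta}I]$ and $\kappa=\frac{2m_fM_f}{m_f+M_f}$. For a free parameter $\zeta>0$, the constant of [1] is

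$$\delta=\min\Big\{\frac{\kappa-1/\zeta}{\epsilon+\mu_\theta(\sigma_u+2)},\ \frac12,\ \frac{2\mu_\theta\sigma}{5(m_f+M_f)},\ \frac{\mu_\theta\sigma(\epsilon-\zeta\tau^2)}{5(\tau^2+\epsilon^2)},\ \frac{\sigma}{5\max\{1,\sigma_u\}}\Big\}.\tag{8}$$

As in the proof in [1], we require $\delta>0$. Some $\zeta$ achieves this exactly when $\tau^2<\kappa\epsilon$. Section 5 shows that the requirement cannot be dropped.

*Lemma 2.* Let Assumption 1 hold, with $\mu_z=2\mu_\theta$ and $\delta>0$. Let $u$ be any point, and let $\bar u$ be the optimal point with $\alpha-\bar\alpha\in\operatorname{range}E_s$. Then

$$(1+\delta)\|u^+-\bar u\|_{\mathcal H}^2\le\|u-\bar u\|_{\mathcal H}^2.$$

*Proof*: See the Appendix.

*Theorem 1.* Let Assumption 1 hold, with $\mu_z=2\mu_\theta$ and $p_{\min}>0$. Then $\tau^t\le\gamma+c\big(M_f+\mu_\theta(2d_{\max}+1)+\epsilon\big)$ for all $t$. At every iteration for which (8), with $\tau=\tau^t$, is positive,

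$$\mathbb E^t\Big[\|u^{t+1}-u^\circ\|^2_{\mathcal H\Omega^{-1}}\Big]\le\Big(1-\frac{p_{\min}\,\delta}{1+\delta}\Big)\|u^t-u^\circ\|^2_{\mathcal H\Omega^{-1}}\tag{9}$$

holds in each of the following cases:

(a) $u^\circ=u^\star$, provided that $\alpha^t\in\operatorname{range}E_s$;

(b) $u^\circ$ is the point of $\mathcal U^\star$ nearest to $u^t$ in the norm $\|\cdot\|_{\mathcal H\Omega^{-1}}$, with no condition on $\alpha^t$.

*Proof*: See the Appendix.

The bound on $\tau^t$ implies the bound $2\gamma+2c(M_f+\mu_\theta(d_{\max}+2)+\epsilon)$ stated in [1]. Case (a) is the inequality of [1]. Its proviso holds for all $t$ if the method is synchronous, if the edges are activated together, or if the graph is a tree.

Case (b) covers every graph and every activation law. It shows that the squared distance to $\mathcal U^\star$ contracts in expectation by the same factor. Optimal points differ only in $\alpha$, so this distance controls the errors in $w,z,\theta$, and $\lambda$.

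## 5. A counterexample

We show that (9) with $u^\circ=u^\star$ fails without the proviso in (a). Take the triangle with edges $(1,2),(2,3),(3,1)$, and set

$$d=l=1,\quad g=0,\quad f_1(a)=\tfrac12a^2-7a,\quad f_2(a)=f_3(a)=a^2,$$

$$\mu_\theta=\epsilon=\zeta=1,\quad\mu_z=2,\quad\gamma=7.$$

At each iteration, activate one uniformly random edge and its two endpoints. By (6), $q=7s$ always. Hence $\widehat H^t=7I$ and $\tau^t=0$, and since $\kappa=4/3$, the number $\delta$ is a positive constant.

Let $X^t=\alpha^t_1+\alpha^t_2+\alpha^t_3$. Vectors in $\operatorname{range}E_s$ have zero sum and the edges are equally likely, so $X^t$ is a martingale. The first full step gives $w^+=(1,0,0)$ and $\alpha^+=(1,0,-1)$. Therefore, for every $t\ge1$,

$$\mathbb E\|u^t-u^\star\|^2_{\mathcal H\Omega^{-1}}\ge3\,\mathbb E\|\alpha^t-\alpha^\star\|^2\ge\mathbb E(X^t)^2\ge\mathbb E(X^1)^2=\tfrac23.$$

Inequality (9) with $u^\circ=u^\star$ would force the left side to zero.

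The same problem shows that a condition on $\delta$ is needed. As $\gamma\to0$, the first step $w^+=(7/\gamma,0,0)$ makes the left side of (9) unbounded at $t=0$. The right side stays bounded, because here $\delta\ge-1/5$ for every $\tau$.

*Remark*: Algorithm 2 of [1] stores a variable $\phi_i$ at each agent in place of $(E_s^\top\alpha)_i$. With partial activation it is not an instance of (7), and it does not satisfy the original conclusion either. In our example, activate one uniformly random agent $i$ at a time. Its update $\phi_i\leftarrow\phi_i+\sum_{j\ne i}(w_i^{t+1}-w_j^t)$ changes $\sum_j(\phi_j-2w_j)$ by $(E_s^\top E_sw^t)_i$. This sum is thus a martingale, and it has positive variance at $t=2$. So $(w^t,\phi^t)$ has no deterministic limit in mean square.

## 7. Appendix

*Proof of Lemma 1*: Put $s=a-a'$ and $r=\nabla f(a)-\nabla f(a')-m_fs$. The function $f-\frac{m_f}2\|\cdot\|^2$ is convex and $(M_f-m_f)$-smooth, so cocoercivity of its gradient [13, Theorem 2.1.5] gives $\|r\|^2\le(M_f-m_f)\,r^\top s$. Take $Q=m_fI+rr^\top/(r^\top s)$, or $Q=m_fI$ if $r=0$. ∎

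*Proof of Lemma 2*: Divide $F,g,\epsilon,\widehat H,\widehat H^+$, the multipliers, and both penalties by $\mu_\theta$, and multiply $\zeta$ by $\mu_\theta$. This preserves (2), (5), and $\delta$, and it divides both sides of the claim by $\mu_\theta$. So we may assume $\mu_\theta=1$ and $\mu_z=2$. Define

$$K=\begin{bmatrix}\sqrt\epsilon\,I\\E_u\\C\end{bmatrix},\qquad x=\begin{bmatrix}\sqrt\epsilon\,(w-\bar w)\\2(z-\bar z)\\(0,\ \theta-\bar\theta)\end{bmatrix},\qquad y=\begin{bmatrix}0\\0\\(\alpha-\bar\alpha,\ \lambda-\bar\lambda)\end{bmatrix},$$

and define $x^+,y^+$ likewise from $u^+$. Then $\|u-\bar u\|^2_{\mathcal H}=\|x\|^2+\|y\|^2$ and $K^\top K=\epsilon I+2D+SS^\top$.

**Step 1: the linear system.** By (5b), (5c), and (2),

$$v:=x^++y^+=K(w^+-\bar w)+y.$$

By (5c), $\lambda^+\in\partial g(\theta^+)$. Hence $\langle x^+,y^+\rangle=\langle\theta^+-\bar\theta,\lambda^+-\bar\lambda\rangle\ge0$, and

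$$\|u^+-\bar u\|_{\mathcal H}\le\|v\|.\tag{10}$$

By (2), the bracket in (5a) equals $\nabla F(w)-\nabla F(\bar w)+K^\top(K(w-\bar w)-x+y)$. With $R=\widehat H-\widehat H^+$, the relation $\widehat H^+s=q$ gives $\widehat Hs=\nabla F(w^+)-\nabla F(w)+(K^\top K+R)s$. These two expressions sum to zero by (5a). Writing $\nabla F(w^+)-\nabla F(\bar w)=Q(w^+-\bar w)$ by Lemma 1, we obtain

$$P(w^+-\bar w)=K^\top(x-y)+R(w-\bar w),\qquad P:=K^\top K+Q+R.\tag{11}$$

The matrix $P$ is symmetric. It is positive definite, because $\|R\|^2=\tau^2<\kappa\epsilon\le2m_f\epsilon\le(m_f+\epsilon)^2$.

**Step 2: transposition.** Put $\xi=P^{-1}K^\top v$ and $h=(h_1,h_2,h_3)=v-K\xi$, so that

$$K^\top h=(Q+R)\xi.\tag{12}$$

Let $\Pi$ be the orthogonal projection onto $\operatorname{range}C$. By (3), it fixes the last block of $y$. From (11) and the Cauchy–Schwarz inequality,

$$\begin{aligned}\|v\|^2&=\langle\xi,P(w^+-\bar w)\rangle+\langle v,y\rangle\\&=\langle K\xi,x\rangle+\langle R\xi,w-\bar w\rangle+\langle h,y\rangle\ \le\ \sqrt N\,\|u-\bar u\|_{\mathcal H},\end{aligned}\tag{13}$$

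where

$$N=\tfrac1\epsilon\|(\epsilon I+R)\xi\|^2+\|E_u\xi\|^2+\|S^\top\xi\|^2+\|\Pi h_3\|^2.$$

In view of (10) and (13), it suffices to show that $\|v\|^2-N\ge\delta N$.

By (12), $\|v\|^2=\|K\xi\|^2+2\langle\xi,(Q+R)\xi\rangle+\|h\|^2$. The term $2\langle\xi,R\xi\rangle$ also occurs in $N$ and cancels in the difference. With $b=\tau^2/\epsilon$, this leaves

$$\|v\|^2-N\ge2\langle\xi,Q\xi\rangle-b\|\xi\|^2+\|h_1\|^2+\|h_2\|^2.\tag{14}$$

Equation (12) also reads $C^\top h_3=Q\xi-\sqrt\epsilon\,h_1-E_u^\top h_2+\frac12R\xi+\frac12R\xi$, a sum of five terms. Since $\sigma\|\Pi h_3\|^2\le\|C^\top h_3\|^2$, we get

$$N\le(\epsilon+2\tau+b+\sigma_u+1)\|\xi\|^2+\tfrac5\sigma\big(Z+\tfrac12\tau^2\|\xi\|^2\big),\tag{15}$$

where $Z=\|Q\xi\|^2+\epsilon\|h_1\|^2+\sigma_u\|h_2\|^2$.

**Step 3: the constant.** Put $\eta=5\delta/\sigma$, so that $\eta\ge5\delta$ by (3). Definition (8) gives

$$\kappa-\tfrac1\zeta\ge\delta(\epsilon+\sigma_u+2),\qquad\eta\le\tfrac2{m_f+M_f},\qquad\eta\sigma_u\le1,\qquad\epsilon-\zeta\tau^2\ge\eta(\tau^2+\epsilon^2).$$

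The last inequality implies $\eta\epsilon\le1$ and $1/\zeta\ge b$, and hence

$$\tfrac1\zeta-b=\tfrac1\zeta\cdot\tfrac{\epsilon-\zeta\tau^2}{\epsilon}\ge b\,\eta\,(b+\epsilon)=\eta(b^2+\tau^2).$$

Also, $(Q-m_fI)(M_fI-Q)\succeq0$ gives $2\langle\xi,Q\xi\rangle\ge\kappa\|\xi\|^2+\eta\|Q\xi\|^2$. Thus (14) becomes

$$\|v\|^2-N\ge\big[\delta(\epsilon+\sigma_u+2)+\eta(b^2+\tau^2)\big]\|\xi\|^2+\eta Z.$$

Subtracting $\delta$ times (15) and using $\eta\ge5\delta$, we conclude that

$$\|v\|^2-N-\delta N\ge\delta\big(1-2\tau-b+\tfrac52\tau^2+5b^2\big)\|\xi\|^2\ge0,$$

because $2\tau\le\frac12+2\tau^2$ and $b\le\frac12+\frac12b^2$. ∎

*Proof of Theorem 1*: Put $\Lambda=M_f+\mu_\theta(2d_{\max}+1)+\epsilon$. By Lemma 1 and (6), each agent's pair satisfies $q=Gs$ for a symmetric $G$ with $0\prec G\preceq\Lambda I$. For $s\neq0$ this gives $q^\top s>0$ and $\|q\|^2\le\Lambda\,q^\top s$. So each update (4) subtracts a positive semidefinite matrix and adds one of norm at most $\Lambda$. Both $\widehat H$ and $\widehat H^+$ therefore lie between $0$ and $(\gamma+c\Lambda)I$, which proves the bound on $\tau^t$.

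Now let $u=u^t$, take $\bar u$ as in Lemma 2, and let $u^\circ$ be any optimal point determined by the past. Under (7), coordinate $j$ moves to $u_j^+$ with probability $\Omega_{jj}$ and otherwise stays at $u_j$. Since $\mathcal H$ is diagonal,

$$\mathbb E^t\|u^{t+1}-u^\circ\|^2_{\mathcal H\Omega^{-1}}-\|u-u^\circ\|^2_{\mathcal H\Omega^{-1}}=\|u^+-u^\circ\|^2_{\mathcal H}-\|u-u^\circ\|^2_{\mathcal H}.$$

The right side is the same for all optimal $u^\circ$. Indeed, two optimal points differ only in $\alpha$, by a vector in $\ker E_s^\top$, and that vector is orthogonal to $\alpha^+-\alpha$ by (5b). Evaluating the right side at $\bar u$ and applying Lemma 2 bounds it by

$$-\frac\delta{1+\delta}\|u-\bar u\|^2_{\mathcal H}\le-\frac{p_{\min}\,\delta}{1+\delta}\|u-\bar u\|^2_{\mathcal H\Omega^{-1}}.$$

In case (a), $\bar u=u^\star=u^\circ$. In case (b), $\|u-\bar u\|_{\mathcal H\Omega^{-1}}\ge\|u-u^\circ\|_{\mathcal H\Omega^{-1}}$. Either way, (9) follows. ∎
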